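# Sharper Approximations for $k$-Exchange Systems with $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Naor, Schwartz and Ward proved that local search in a $k$-exchange system finds an independent set $S$ with $f(S\cup T)\le(k+\delta)f(S)$ for every independent set $T$, where $f$ is non-negative and submodular. For every constant $k\ge4$ we replace $k$ by $k/2+1$, and show that no algorithm making polynomially many oracle queries achieves a smaller constant.

For constant $k\ge4$ and $\delta>0$, our deterministic algorithm gives a $2/(k+2+\delta)$-approximation for normalized monotone submodular objectives, improving Ward's $2/(k+3+\delta)$. For general non-negative submodular objectives it gives $2k/((k+2)^2+\delta)$, which for large $k$ is nearly twice the previous $(k-1)/(k^2+\delta)$. For linear objectives it gives $2/(k+\delta)$, which is optimal in the oracle model. For $k=3$ the three ratios are $1/(2.53+\delta)$, $1/4.19$ and $1/(1.53+\delta)$.

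## 1 Introduction

Many packing problems ask for an independent set maximizing a submodular function. Feldman, Naor, Schwartz and Ward [6] identified a class of constraints, the $k$-exchange systems, on which local search beats the greedy ratio of $1/(k+1)$ [8]. The class contains $k$-set packing, independent set in $(k+1)$-claw free graphs, and matroid $k$-parity in strongly base orderable matroids. Up to terms that can be made arbitrarily small, their main theorem [6, Theorem 6] states that the output $S$ of local search satisfies
$$f(S\cup T)\le f(S)+(k-1)\big(f(S)-f(S\cap T)\big)\tag{1}$$
for every independent set $T$. Ward [18] later raised the resulting ratio for monotone functions from $1/k$ to $2/(k+3)$.

These results leave two questions. What is the smallest $\rho$ for which one can efficiently guarantee $f(S\cup T)\le\rho f(S)$? And can non-monotone functions be approximated almost as well as monotone ones? We settle the first question for every $k\ge4$. For the second, we obtain a ratio of $1/(k/2+O(1))$ without monotonicity.

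### 1.1 Our Results

Throughout, $k\ge3$ is a constant, and
$$\beta=k/2\ \text{ for } k\ge4,\qquad \beta=1.53\ \text{ for } k=3 .$$
Let $f$ be non-negative and submodular, and let $\varepsilon>0$ be a constant. Our main result (Theorem 3) is a deterministic polynomial time algorithm whose output $S$ satisfies
$$f(S\cup T)\le(1+\varepsilon)f(S)+\beta\cdot\min\{f(S),\,f(S\setminus T)\}\tag{2}$$
for every independent set $T$. For linear $f$, this is Inequality (1) with $\beta$ in place of $k-1$.

For general $f$, Inequality (2) does not retain the term $f(S\cap T)$, on which the standard treatment of non-monotone functions relies. We instead run the search on several solutions that compete for elements (Theorem 4).

We also prove unconditional lower bounds in the oracle model (Theorem 6). For $k\ge4$ they show that the constant $\rho=k/2+1$ and the linear ratio $2/k$ are optimal. The reciprocals of our monotone and non-monotone ratios are then within an additive $1/2$ and $3/2+2/k$ of optimal, respectively. Table 1 lists the guarantees.

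**Table 1.** Ratios for $k$-exchange systems, for any constant $\delta>0$. NMS: normalized monotone submodular. NS: non-negative submodular. L: linear. The last column cannot be exceeded by a constant using polynomially many queries. Note that $1-\mathrm e^{-2/k}<2/(k+1)$.

| $f$ | $k$ | This Paper | Previous Result | Limit (Theorem 6) |
|---|---|---|---|---|
| NMS | $\ge4$ | $2/(k+2+\delta)$ | $2/(k+3+\delta)$ [18] | $1-\mathrm e^{-2/k}$ |
| NS | $\ge4$ | $2k/((k+2)^2+\delta)$ | $(k-1)/(k^2+\delta)$ [6] | $1-\mathrm e^{-2/k}$ |
| L | $\ge4$ | $2/(k+\delta)$ | $2/(k+1+\delta)$ [6] | $2/k$ |
| NMS | $3$ | $1/(2.53+\delta)$ | $1/(3+\delta)$ [6, 18] | $1-\mathrm e^{-2/3}$ |
| NS | $3$ | $1/4.19$ | $1/(4.5+\delta)$ [6] | $1-\mathrm e^{-2/3}$ |
| L | $3$ | $1/(1.53+\delta)$ | $1/(2+\delta)$ [6] | $2/3$ |

The degree of the running time depends on $k$ and $\delta$. We claim no improvement for $k=2$.

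### 1.2 Related Work

Berman [1] introduced local search guided by squared weights, obtaining $2/(k+1+\delta)$ for weighted independent set in $(k+1)$-claw free graphs. Neuwohner [13] and Thiery and Ward [16] analyzed larger exchanges. For unweighted set packing, the ratio $2/(k+\delta)$ and its tightness for exchanges of constant size are due to Hurkens and Schrijver [10].

The work closest to our analysis is the $2/(3+\delta)$-approximation of Wang, Yu and Yu [17] for weighted $3$-set packing and $4$-claw free graphs. Recursion (4), Lemma 2, Inequality (5) and the idea of averaging over depths all appear there, for graphs of degree three. We add a charging rule, based on Minkowski's inequality, that works for every degree and needs no second algorithmic phase.

Ward [18] first combined squared weights with ordered marginal values. Freezing a weight at insertion time is familiar from streaming algorithms [3]. Maintaining several solutions to handle non-monotonicity follows the simultaneous greedy algorithm of Feldman, Harshaw and Karbasi [5].

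For the intersection of $k$ arbitrary matroids, Inequality (1) is due to Lee, Sviridenko and Vondrák [12]. Feldman and Ward [7] improved the leading constant for that class, and Singer and Thiery [14] reached $1/(k/2+o(k))$ for monotone functions. For linear objectives, Taziki and Zenklusen [15] improved the ratio for set packing. Hajiaghayi and Mittal [9] then obtained $(4-o(1))/k$ for set packing, claw free graphs and matroid $k$-parity. These algorithms do not cover general $k$-exchange systems, and Theorem 6 shows that the guarantees of [9, 15] cannot extend to them.

Our lower bound hides a large independent set from the oracle, in the tradition of Jensen and Korte [11]. Its closest predecessor is [4], which proves the limits $1/k$ and $1-\mathrm e^{-1/k}$ for the larger class of $k$-extendible systems. The main work in our setting is verifying the exchange axioms.

**Organization.** Section 2 gives definitions and Section 3 lists applications. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds.

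## 2 Preliminaries

An independence system $(\mathcal N,\mathcal I)$ consists of a ground set of $n$ elements and a non-empty, downward closed family of its subsets. Write $f(e\mid A)=f(A\cup\{e\})-f(A)$. The function $f$ is *submodular* if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. It is *monotone* if all these marginals are non-negative, and *normalized* if $f(\emptyset)=0$.

All our objectives are non-negative, and we access $\mathcal I$ and $f$ through independence and value oracles. For a vector $w$ we write $w(A)=\sum_{e\in A}w(e)$, and we let $z_+=\max\{z,0\}$.

**Definition 1 ([6]).** *An independence system is a $k$-exchange system if, for all $S,T\in\mathcal I$, there are sets $Y_e\subseteq S\setminus T$, one for each $e\in T\setminus S$, such that:*

- (K1) *each $Y_e$ has at most $k$ elements;*
- (K2) *each element of $S\setminus T$ lies in $Y_e$ for at most $k$ elements $e$;*
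- (K3) *$(S\setminus\bigcup_{e\in P}Y_e)\cup P\in\mathcal I$ for every $P\subseteq T\setminus S$.*

We use the exponent $p=2$ for $k\ge4$, and $p=1000/613$ for $k=3$. Let $\alpha=\beta/k$ and $\tau=k\alpha^p$. These constants are chosen to satisfy the following lemma.

**Lemma 1.** *We have $\tau\ge1$. Moreover, if $1\le j\le k$ and $z_1\ge\dots\ge z_j\ge0$, then*
$$(z_2^p+\dots+z_j^p)^{1/p}\le\alpha(z_1+\dots+z_j).$$

*Proof.* For $k\ge4$ we have $\tau=k/4$. For $k=3$, the bound $\tau\ge1$ follows from $3^{0.613}>1/0.51$.

In the second claim, the left side is a seminorm and the right side is linear. The vector $z$ is a non-negative combination of vectors of the form $(1,\dots,1,0,\dots,0)$. It therefore suffices to check that $(i-1)^{1/p}\le\alpha i$ for $1\le i\le k$. For $k\ge4$ this reads $\sqrt{i-1}\le i/2$. For $k=3$ it follows from $1\le1.02$ and $2^{0.613}<1.53$. ∎

## 3 Applications

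Consider a graph in which no vertex has $k+1$ pairwise non-adjacent neighbors. Its independent sets satisfy Definition 1, with $Y_e$ the set of neighbors of $e$ in $S\setminus T$. This covers $k$-set packing and $k$-dimensional matching. Strongly base orderable matroid $k$-parity is also a $k$-exchange system [6, Theorem 3].

The algorithmic guarantees of Table 1 apply to all of these problems. For example, monotone submodular $3$-dimensional matching has a $1/(2.53+\delta)$-approximation. The lower bounds concern the class as a whole, and are not claimed for these special cases.

## 4 A Non-Oblivious Local Search Algorithm

Discard every element that is dependent on its own. Let $e^*$ maximize $f(e\mid\emptyset)$, and let $f_{\max}$ be this maximum. If no element remains or $f_{\max}\le0$, we output $\emptyset$, for which Theorems 3 and 4 are immediate. Assume from now on that $f_{\max}>0$.

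The algorithm takes $\varepsilon\in(0,1)$ and integers $1\le m\le\ell$. For an integer $D\ge1$ define
$$\eta_D=1/(\tau+\tau^2+\dots+\tau^D)\le1/D .$$
Let $D$ be the least integer with $\beta\eta_D\le\varepsilon/2$, and set
$$L=k^{2D},\qquad \sigma=\frac{\varepsilon f_{\max}}{4\ell n},\qquad \operatorname{lab}(e\mid A)=\Big\lfloor\big(f(e\mid A)_+/\sigma\big)^p\Big\rfloor .$$

The algorithm maintains independent sets $S_1,\dots,S_\ell$, with each element in at most $m$ of them. Every $e\in S_i$ carries a positive integer *label* $b_i(e)$, which is fixed when $e$ enters $S_i$. An element is *saturated* if it lies in exactly $m$ solutions. The *price* $\Pi(e)$ is the smallest label of $e$ if $e$ is saturated, and $0$ otherwise.

**Definition 2.** *A move consists of an index $i$, a set $R\subseteq S_i$ with $|R|\le kL$, and a sequence of $t\le L$ distinct elements $e_1,\dots,e_t\notin S_i$, such that:*

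1. *$(S_i\setminus R)\cup\{e_1,\dots,e_t\}\in\mathcal I$;*
2. *every number $\lambda_j=\operatorname{lab}\big(e_j\mid(S_i\setminus R)\cup\{e_1,\dots,e_{j-1}\}\big)$ is positive.*

*The move is improving if $\sum_j(\lambda_j-\Pi(e_j))>b_i(R)$.*

> **Algorithm 1:** PRICED-LS$((\mathcal N,\mathcal I),f,\varepsilon,\ell,m)$
>
> 1. Set $S_1\leftarrow\{e^*\}$, $b_1(e^*)\leftarrow\operatorname{lab}(e^*\mid\emptyset)$, and $S_i\leftarrow\emptyset$ for $i>1$.
> 2. While there is an improving move:
>    - remove each saturated $e_j$ from one solution in which its label is smallest;
>    - set $S_i\leftarrow(S_i\setminus R)\cup\{e_1,\dots,e_t\}$, and $b_i(e_j)\leftarrow\lambda_j$ for all $j$.
> 3. Output a solution $S_i$ maximizing $f$.

**Theorem 1.** *For constant $k,\varepsilon,\ell$, Algorithm 1 runs in polynomial time.*

*Proof.* Each iteration increases the integer $\sum_i b_i(S_i)$. By submodularity, no label exceeds $(4\ell n/\varepsilon)^2$, so there are polynomially many iterations. Each examines $\ell\cdot n^{O(kL)}$ candidate moves. Since $p$ is rational, a label can be computed exactly by binary search, comparing integer powers. ∎

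For $k\ge5$ we have $\tau=k/4>1$, and hence $L=(k/\varepsilon)^{O(1)}$.

### 4.1 Analysis of Algorithm 1

The core of the analysis is a statement about bipartite graphs. We write $\Gamma$ for neighborhoods.

**Theorem 2.** *Consider a bipartite graph with sides $O$ and $X$ and maximum degree at most $k$. Let $a:O\to\mathbb R_{\ge0}$ and $b:X\to\mathbb R_{\ge0}$ satisfy*
$$a(P)\le b(\Gamma(P))\quad\text{for all }P\subseteq O\text{ with }|P|\le k^{2D}.\tag{3}$$
*Then $\sum_{o\in O}a(o)^{1/p}\le\beta(1+\eta_D)\sum_{x\in X}b(x)^{1/p}$.*

Following [17], we define numbers $g^d_{ox}$ on the edges. Start with $g^0_{ox}=0$, and let
$$G^d_x=\sum_{o\in\Gamma(x)}g^d_{ox},\qquad \rho^d_x=b(x)-G^d_x,\qquad g^{d+1}_{ox}=\Big(a(o)-\sum_{y\in\Gamma(o)\setminus\{x\}}(\rho^d_y+g^d_{oy})\Big)_+ .\tag{4}$$
Intuitively, $g^d_{ox}$ is the gain of a depth $d$ exchange starting at $o$, when the removal of $x$ has already been paid for. Since $\rho^d_y+g^d_{oy}=b(y)-\sum_{o'\in\Gamma(y)\setminus\{o\}}g^d_{o'y}$, induction shows that $g^d_{ox}$ is non-decreasing in $d$.

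The next lemma is proved in [17, Lemmas 3 and 4] for degree three. We include the argument for general $k$.

**Lemma 2.** *Under Condition (3), $\rho^d_x\ge0$ for all $x\in X$ and $0\le d\le D$.*

*Proof.* Consider the tree of non-backtracking walks from $x$, and regard each walk as a copy of its last vertex. We select a finite subtree containing the root, by two rules:

- At a selected copy of $y\in X$ of depth $2i<2d$, select the children $o$ with $g^{d-i}_{oy}>0$.
- At a selected copy of a vertex of $O$, select all children.

Let $n_v$ be the number of selected copies of $v$. Unrolling (4) gives
$$G^d_x-b(x)=\sum_{o\in O}n_o\,a(o)-\sum_{y\in X}n_y\,b(y).$$
Also, $\sum_o n_o\le\sum_{i<d}k^{2i+1}\le k^{2D}$.

Fix an edge $oy$. Every selected copy of $o$ is adjacent to a selected copy of $y$, and no copy of $y$ is adjacent to two copies of $o$. Hence $n_y\ge n_o$. Thus the set $P_j=\{o:n_o\ge j\}$ satisfies $\Gamma(P_j)\subseteq\{y:n_y\ge j\}$. Summing (3) over $P_1,P_2,\dots$ gives $\sum_o n_oa(o)\le\sum_y n_yb(y)$, as required. ∎

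*Proof (of Theorem 2).* An isolated vertex $o$ has $a(o)=0$ by (3), so we ignore such vertices. Fix $0\le d<D$ and $o\in O$, and let $x$ be a neighbor of $o$ maximizing $\rho^d_x$. By (4) and the monotonicity of $g$,
$$a(o)\le\sum_{y\in\Gamma(o)}g^{d+1}_{oy}+\sum_{y\in\Gamma(o)\setminus\{x\}}\rho^d_y .\tag{5}$$
All terms are non-negative by Lemma 2. Use the superadditivity of $z\mapsto z^p$ for the first sum and Lemma 1 for the second:
$$a(o)\le\Big(\sum_{y\in\Gamma(o)}(g^{d+1}_{oy})^{1/p}\Big)^p+\Big(\sum_{y\in\Gamma(o)}\alpha(\rho^d_y)^{1/p}\Big)^p .$$
The right side is the $p$-th power of the $p$-norm of a sum of vectors in $\mathbb R^2$, one for each $y$. Minkowski's inequality therefore gives
$$a(o)^{1/p}\le\sum_{y\in\Gamma(o)}\big(g^{d+1}_{oy}+\alpha^p\rho^d_y\big)^{1/p}.$$

Sum this over $o$. Each $y\in X$ receives at most $k$ terms, whose $p$-th powers add up to at most $G^{d+1}_y+\tau\rho^d_y$. By Hölder's inequality,
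$$\sum_{o\in O}a(o)^{1/p}\le k^{1-1/p}\sum_{y\in X}\big(\tau b(y)+G^{d+1}_y-\tau G^d_y\big)^{1/p}.\tag{6}$$

We average (6) over $d=0,\dots,D-1$ with the weights $\eta_D\tau^{D-d}$, which sum to one. The terms involving $G$ telescope:
$$\sum_{d=0}^{D-1}\eta_D\tau^{D-d}\big(G^{d+1}_y-\tau G^d_y\big)=\eta_D\tau G^D_y\le\eta_D\tau b(y),$$
where the last step is Lemma 2. By the concavity of $z^{1/p}$,
$$\sum_{o\in O}a(o)^{1/p}\le k^{1-1/p}\tau^{1/p}(1+\eta_D)^{1/p}\sum_{y\in X}b(y)^{1/p}.$$
The theorem follows because $k^{1-1/p}\tau^{1/p}=k\alpha=\beta$. ∎

We return to the algorithm and consider its final state. Convert labels and prices back to the scale of $f$ by setting
$$w_i(e)=\sigma b_i(e)^{1/p},\qquad\pi(e)=\sigma\Pi(e)^{1/p},\qquad W=\frac1\ell\sum_{i=1}^\ell w_i(S_i).$$

**Lemma 3.** *We have $w_i(A)\le f(A)$ for all $A\subseteq S_i$, and $n\sigma\le\varepsilon W/2$.*

*Proof.* Order $A$ by the time of last insertion into $S_i$. When $e\in A$ received its label, the label was positive and was computed against a set containing all earlier elements of $A$. By submodularity, $w_i(e)$ is at most the marginal of $e$ with respect to those earlier elements. Summing gives $w_i(A)\le f(A)-f(\emptyset)\le f(A)$.

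The sum of all labels never decreases, and $z^{1/p}$ is subadditive. Hence
$$\ell W\ge\sigma\operatorname{lab}(e^*\mid\emptyset)^{1/p}\ge f_{\max}-\sigma\ge f_{\max}/2 .$$
Thus $n\sigma=\varepsilon f_{\max}/(4\ell)\le\varepsilon W/2$. ∎

**Lemma 4.** *For every $i$ and every $T\in\mathcal I$,*
$$f(S_i\cup T)-f(S_i)\le\beta\,w_i(S_i\setminus T)+\pi(T\setminus S_i)+\frac\varepsilon2\big(w_i(S_i)+W\big).$$

*Proof.* Enumerate $T\setminus S_i$ as $o_1,o_2,\dots$, and let $A_j=S_i\cup\{o_1,\dots,o_{j-1}\}$. Define
$$a(o_j)=\big(\operatorname{lab}(o_j\mid A_j)-\Pi(o_j)\big)_+,\qquad O=\{o_j:a(o_j)>0\}.$$
Take the sets $Y_o$ of Definition 1 for $S_i$ and $T$, and join each $o\in O$ to the elements of $Y_o$. By (K1) and (K2), this is a bipartite graph of maximum degree at most $k$ with sides $O$ and $S_i\setminus T$.

Let $P\subseteq O$ with $|P|\le L$. Consider removing $R=\Gamma(P)$ from $S_i$ and inserting $P$ in the order of our enumeration. The result is independent by (K3). Each $o_j\in P$ is labeled against a subset of $A_j$, so its new label is at least $\operatorname{lab}(o_j\mid A_j)=a(o_j)+\Pi(o_j)>0$. This is therefore a move. It is not improving, so $a(P)\le b_i(\Gamma(P))$.

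Theorem 2 now yields
$$\sigma\sum_j a(o_j)^{1/p}\le(\beta+\varepsilon/2)\,w_i(S_i\setminus T).$$
On the other hand, the definition of the labels gives
$$f(o_j\mid A_j)\le\sigma\big(a(o_j)+\Pi(o_j)+1\big)^{1/p}\le\sigma a(o_j)^{1/p}+\pi(o_j)+\sigma .$$
The left sides sum to $f(S_i\cup T)-f(S_i)$, and the terms $\sigma$ sum to at most $\varepsilon W/2$ by Lemma 3. ∎

Our main theorem is the case of a single solution.

**Theorem 3.** *Let $(\mathcal N,\mathcal I)$ be a $k$-exchange system with $k\ge3$, and let $f$ be non-negative and submodular. With $\ell=m=1$, the output $S$ of Algorithm 1 satisfies, for every $T\in\mathcal I$,*
$$f(S\cup T)\le(1+\varepsilon)f(S)+\beta\min\{f(S),f(S\setminus T)\}.$$
*In particular, $f(S\cup T)\le(k/2+1+\varepsilon)f(S)$ for $k\ge4$.*

*Proof.* Elements outside $S$ have price zero. Lemma 3 gives $w_1(S\setminus T)\le f(S\setminus T)$, and also $w_1(S\setminus T)\le w_1(S)=W\le f(S)$. Substitute these bounds into Lemma 4. ∎

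**Corollary 1.** *For constant $k\ge3$ and $\delta\in(0,1)$, Algorithm 1 is a $1/(\beta+1+\delta)$-approximation for normalized monotone submodular functions, and a $1/(\beta+\delta)$-approximation for linear functions.*

*Proof.* Take $\varepsilon=\delta$ and let $T$ be optimal. In the monotone case, $f(T)\le f(S\cup T)$. In the linear case,
$$f(T)=f(S\cup T)-f(S\setminus T)\le(1+\delta)f(S)+(\beta-1)f(S\setminus T)\le(\beta+\delta)f(S).\qquad∎$$

### 4.2 Analysis for Non-Monotone Objectives

Without monotonicity, $f(S\cup T)$ may be much smaller than $f(T)$. Limiting the number of solutions that contain each element prevents this on average.

**Lemma 5 (Lemma 2.2 in [2]).** *Let $g$ be non-negative and submodular. If a random set $A$ contains each element with probability at most $\theta$, not necessarily independently, then $\mathbb E[g(A)]\ge(1-\theta)g(\emptyset)$.*

The limit costs us the price term in Lemma 4. However, that lemma does not charge the weight of $S_i\cap T$ with the factor $\beta$, and this saving pays for the prices.

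**Theorem 4.** *Let $(\mathcal N,\mathcal I)$ be a $k$-exchange system with $k\ge3$, and let $f$ be non-negative and submodular. With $m=100$ and $\ell=100(\beta+1)$, the output $S$ of Algorithm 1 satisfies, for every $T\in\mathcal I$,*
$$f(S)\ge\frac{\beta}{(\beta+1)(\beta+1+\varepsilon)}\,f(T).$$

*Proof.* Note that $\ell$ is an integer. An element $e$ of positive price is absent from exactly $\ell-m=\beta m$ solutions. It has weight at least $\pi(e)$ in each of the other $m$. Consequently,
$$\sum_i\pi(T\setminus S_i)=\beta m\,\pi(T)\le\beta\sum_iw_i(S_i\cap T).$$
Summing Lemma 4 over $i$ and applying Lemma 3, we obtain
$$\sum_if(S_i\cup T)\le\sum_if(S_i)+(\beta+\varepsilon)\sum_iw_i(S_i)\le(\beta+1+\varepsilon)\,\ell f(S).$$
Apply Lemma 5 to $g(A)=f(A\cup T)$ and a uniformly random $S_i$. It shows that the left side is at least $(\ell-m)f(T)=\frac{\beta}{\beta+1}\,\ell f(T)$. ∎

Choosing $\varepsilon$ small enough gives the following.

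**Corollary 2.** *For non-negative submodular functions, Algorithm 1 is a $2k/((k+2)^2+\delta)$-approximation for constant $k\ge4$ and $\delta>0$, and a $1/4.19$-approximation for $k=3$.*

## 5 Lower Bounds

We construct a $k$-exchange system that looks like a uniform matroid of rank $r$, yet has a hidden independent set of size nearly $kr/2$. Its exchanges come from graphs in which small vertex sets span few edges.

Let $h=k/2-1$. Graphs in this section may have loops and parallel edges. The degree of a vertex is the number of edges incident with it, and a vertex set *spans* an edge if it contains all of its endpoints. For $\gamma>0$ define $\psi(0)=0$ and
$$\psi(\xi)=\frac{\xi}{1+\gamma\ln(1/\xi)}\qquad(0<\xi\le1).$$

**Lemma 6.** *There is an absolute constant $\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$. For all integers $s\ge1$ and $0\le X\le hs$, there is a graph with $s$ vertices, $s+X$ edges and maximum degree at most $k$, in which any $v$ vertices span at most $v+X\psi(v/s)$ edges.*

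*Proof.* For $X=0$ a cycle suffices. Otherwise, arrange $M=2X$ points on a circle.

*A matching of the points.* Given a perfect matching of the points, describe a point set $P$ by four numbers: its size $z$, its number $c$ of maximal cyclic intervals, the number $x$ of matched pairs inside it, and the number $y=z-2x$ of pairs that it splits. We claim that, for an absolute constant $\gamma_1\in(0,1/6]$, some matching satisfies
$$x-c\le\frac{5z}{\ln(M/z)}\quad\text{and}\quad c+y\ge\gamma_1z\qquad\text{whenever }1\le z\le M/2.\tag{7}$$

Choose the matching uniformly at random. Fix $P$, and repeatedly reveal the partner of an unmatched point of $P$. The fraction of unmatched points lying in $P$ starts at $z/M\le1/2$ and never increases. So $P$ contains exactly $x$ pairs with probability at most $\binom zy(z/M)^x$.

At most $\binom Mc\binom zc$ sets have size $z$ and $c$ intervals. The expected number of sets with parameters $(z,c,x)$ is therefore at most
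$$(\mathrm ez/c)^c\binom zc\binom zy(z/M)^{x-c}.\tag{8}$$

If the first inequality of (7) fails, then (8) is at most $(4\mathrm e^{-4})^z$. These parameters contribute at most $\sum_{z\ge1}z^2(4\mathrm e^{-4})^z<1/2$ in total.

If the second fails, then $c,y<\gamma_1z$, so $z>1/\gamma_1$ and $x-c\ge z/4$. Then (8) is at most $\big((\mathrm e/\gamma_1)^{3\gamma_1}2^{-1/4}\big)^z$. For small enough $\gamma_1$, these parameters contribute at most $\sum_{z>1/\gamma_1}z^22^{-z/8}<1/2$. This proves the claim. Passing to complements also gives $c+y\ge\gamma_1\min\{z,M-z\}$ for every $P$.

*The graph.* Take a cycle on the vertices $0,\dots,s-1$. Place point $j\in\{0,\dots,M-1\}$ at vertex $\lfloor js/M\rfloor$, and add an edge for each matched pair. Every degree is at most $2+\lceil M/s\rceil\le k$.

The required bound is trivial for $v\in\{0,s\}$. Consider a set of $v=\xi s$ vertices, with $0<\xi<1$, that forms $c$ arcs of the cycle. Let $P$ be the set of points placed on it. Then $|z-\xi M|\le c$. Also, $P$ has at most $c$ intervals, so the bounds above remain valid with this $c$. The set spans $v-c+x$ edges. We must show that $x-c\le X\psi(\xi)$, and we may assume $x>c$. Put $\Lambda=\ln(1/\xi)$ and $\gamma_0=\gamma_1/162$.

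Suppose first that $\Lambda\ge80$. Since $c<x\le z/2$, we have $z\le2\xi M\le M/2$ and $\ln(M/z)\ge\Lambda/2$. By (7) and $\gamma\le1/80$,
$$x-c\le40X\xi/\Lambda\le X\psi(\xi).$$

Suppose now that $\Lambda<80$. We have $c+y\ge\gamma_1(M\xi(1-\xi)-c)$, and hence $c+y\ge\gamma_1X\xi(1-\xi)$. Moreover, $1-\xi\ge\Lambda/(1+\Lambda)\ge\Lambda/81$. Therefore
$$x-c=\frac{z-y}2-c\le X\xi-\frac{c+y}2\le X\xi(1-\gamma_0\Lambda)\le X\psi(\xi).\qquad∎$$

Fix $0<\gamma\le\gamma_0$ and a positive integer $r$. For $0\le v\le r$ define
$$E(v)=\int_0^v\frac{h\,dz}{1+\gamma\ln(r/z)},\qquad\Phi(v)=v+\lfloor E(v)\rfloor .$$

**Lemma 7.** *For integers $0\le v_0<v_0+s\le r$, there is a graph with $s$ vertices, $\Phi(v_0+s)-\Phi(v_0)$ edges and maximum degree at most $k$, in which any $v$ vertices span at most $\Phi(v_0+v)-\Phi(v_0)$ edges.*

*Proof.* Let $\theta$ be the fractional part of $E(v_0)$, and let $\Delta(v)=E(v_0+v)-E(v_0)$. Then $\Phi(v_0+v)-\Phi(v_0)=v+\lfloor\theta+\Delta(v)\rfloor$. Put $X=\lfloor\theta+\Delta(s)\rfloor$. We need a graph with $s+X$ edges in which any $v$ vertices span at most $v+\theta+\Delta(v)$ edges.

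Suppose $X\le hs$. The derivative $E'$ is increasing, and $\xi E'(\xi z)\ge\psi(\xi)E'(z)$ for $0<\xi\le1$ and $0<z\le r$. With $\xi=v/s>0$, this gives
$$\Delta(v)=\int_0^s\xi E'(v_0+\xi z)\,dz\ge\int_0^s\xi E'(\xi(v_0+z))\,dz\ge\psi(\xi)\Delta(s).$$
Since $\psi\le1$, we get $X\psi(v/s)\le\theta+\Delta(v)$. So the graph of Lemma 6 works.

Suppose $X>hs$. Since $E'\le h$, we have $X<hs+1$. As $2hs$ is an integer, $X=hs+1/2$, that is, $s+X=(ks+1)/2$. Give each vertex $k$ half-edges, pair all but one of them arbitrarily, and turn the remaining one into a loop. Any $v$ vertices span at most $(kv+1)/2=v+hv+1/2$ edges. This suffices, because $\theta+\Delta(v)\ge X-h(s-v)=hv+1/2$. ∎

For $H\subseteq\mathcal N$ with $|H|=\Phi(r)$, define the downward closed family
$$\mathcal I_H=\big\{A:\ |A\setminus H|\le r\ \text{ and }\ |A\cap H|\le\Phi(r-|A\setminus H|)\big\}.$$

**Theorem 5.** *For $k\ge3$, $(\mathcal N,\mathcal I_H)$ is a $k$-exchange system.*

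*Proof.* Call $(|A\cap H|,|A\setminus H|)$ the *type* of $A$. Independence depends only on the type.

Let $S,T\in\mathcal I_H$. Inside $H$, pair elements of $T\setminus S$ with elements of $S\setminus T$ until one side is exhausted. Do the same outside $H$. For a paired $e\in T\setminus S$, let $Y_e$ consist of its partner. These exchanges preserve types, so only the unpaired elements matter.

If the types of $S$ and $T$ are comparable coordinatewise, let $Y_e=\emptyset$ for every unpaired $e\in T\setminus S$. Each set in (K3) then has type at most the larger of the two, and is independent.

Otherwise the two types are, in some order, $(a_0,b_0)$ and $(a_1,b_1)$ with $a_0<a_1$ and $b_0>b_1$. The unpaired elements form a set $J\subseteq H$ of size $a_1-a_0$ on one side, and a set $V$ outside $H$ of size $s=b_0-b_1$ on the other. With $v_0=r-b_0$, we have $a_0\le\Phi(v_0)$ and $a_1\le\Phi(v_0+s)$.

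Build the graph of Lemma 7 on $V$. Set aside $\min\{|J|,\Phi(v_0)-a_0\}$ elements of $J$, and assign distinct edges to the others; there are enough edges for this. Say that an element of $J$ *conflicts* with the endpoints of its edge, and conversely. For an unpaired $e\in T\setminus S$, let $Y_e$ be the set of elements conflicting with $e$. Then (K1) and (K2) hold, whichever of $J$ and $V$ belongs to $T$.

A set in (K3) contains no conflicting pair. Suppose it contains exactly $J'\subseteq J$ and omits exactly $V'\subseteq V$. Its type is $(a_0+|J'|,\,b_0-|V'|)$. Each element of $J'$ was set aside or has its edge spanned by $V'$. By Lemma 7,
$$a_0+|J'|\le\Phi(v_0+|V'|)=\Phi\big(r-(b_0-|V'|)\big),$$
so the set is independent. ∎

**Theorem 6.** *Fix $k\ge3$, $\delta\in(0,1)$ and an integer $q\ge1$. Consider a possibly randomized algorithm that, on $k$-exchange systems, makes at most $n^q$ oracle queries and outputs an independent set $S$. For every large $n$ there are instances on which the following hold with probability $1-O(1/n)$.*

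1. *With $f(A)=|A|$, some independent set $T$ satisfies $f(T)>(k/2-\delta)f(S)$ and $f(S\cup T)>(k/2+1-\delta)f(S)$.*
2. *With a normalized monotone submodular $f$, the value $f(S)$ is at most $1-\mathrm e^{-2/k}+\delta$ times the optimum.*

*Proof.* Let $Q=\Phi(r)$. Jensen's inequality gives $E(r)\ge hr/(1+\gamma)$, so
$$\frac{kr}{2(1+\gamma)}-1\le Q\le\frac{kr}2 .$$
Also, $E(q)\to0$ as $r\to\infty$. Choose $\gamma$ small and then $r>q$ large, both independently of $n$, so that $E(q)<1$ and $Q>(k/2-\delta)r$. Let $H$ be a uniformly random set of size $Q$. Note that $H\in\mathcal I_H$.

All sets of size at most $r$ belong to $\mathcal I_H$, and no set of size more than $Q$ does. If $|A|>r$ and $|A\cap H|\le q$, then $A\notin\mathcal I_H$, because $\Phi(v)=v$ for $v\le q$. Call $A$ *revealing* if $|A|\le Q^2$ and $|A\cap H|>q$. We have shown that $\mathcal I_H$ agrees with the uniform matroid of rank $r$ on every set that is not revealing. A fixed set is revealing with probability $O(n^{-q-1})$.

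Run the algorithm on the uniform matroid, which is a $k$-exchange system. This run is independent of $H$, and its output has size at most $r$. With probability $1-O(1/n)$, no query is revealing and the output is disjoint from $H$. In that event, the run on $\mathcal I_H$ with the same random bits is identical. By averaging, the same probability bound holds for some fixed $H$. Taking $T=H$ proves Part 1.

For Part 2, let $\omega=1-1/Q$. Define $\varphi(a)=\omega^a$ for $0\le a\le q$, and $\varphi(a)=\omega^q(1-(a-q)/Q)$ for $q\le a\le Q$. Set
$$f_H(A)=\min\big\{1-q/Q,\ 1-\varphi(|A\cap H|)\,\omega^{|A\setminus H|}\big\},\qquad f_0(A)=\min\big\{1-q/Q,\ 1-\omega^{|A|}\big\}.$$
Before truncation, the marginals of $f_H$ at a set of type $(a,b)$ are $\omega^{\min\{a,q\}+b}/Q$ inside $H$, and $\varphi(a)\omega^b/Q$ outside $H$. Both are non-negative and non-increasing in $a$ and $b$. Truncation preserves monotone submodularity, so $f_H$ is normalized, monotone and submodular. The same holds for $f_0$.

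The two functions agree when $|A\cap H|\le q$. Since $\varphi(a)\le\omega^a$, both equal $1-q/Q$ when $|A|>Q^2$. Hence they agree on all sets that are not revealing. Repeating the argument above with $f_0$ on the uniform matroid gives $f_H(S)\le1-\omega^r$ with probability $1-O(1/n)$. On the other hand, $f_H(H)=1-q/Q$. As $r\to\infty$, the limit superior of $(1-\omega^r)/(1-q/Q)$ is at most $1-\mathrm e^{-2(1+\gamma)/k}$. Taking $\gamma$ small enough and $r$ large enough completes the proof. ∎

## 6 Open Questions

For monotone submodular objectives and $k\ge4$, the best ratio achievable with polynomially many queries lies between $2/(k+2)$ and $1-\mathrm e^{-2/k}$. We have not closed this gap. By Theorem 6, an improved algorithm cannot rest on a better bound of the form $f(S\cup T)\le\rho f(S)$.

For $k=3$ we obtain $\beta=1.53$ rather than $3/2$. The second phase of [17] reaches $3/2$ for linear objectives in $4$-claw free graphs, and it would be interesting to extend it to $3$-exchange systems and submodular objectives. Finally, we do not know whether Inequality (1), including its term $f(S\cap T)$, can be achieved with $k/2$ in place of $k-1$.

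## References

1. P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic J. of Computing*, 7:178–184, 2000.
2. N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.
3. A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Math. Prog.*, 154:225–247, 2015.
4. M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.
5. M. Feldman, C. Harshaw, and A. Karbasi. How do you want your greedy: simultaneous or repeated? *J. of Machine Learning Research*, 24, 2023.
6. M. Feldman, J. Naor, R. Schwartz, and J. Ward. Improved approximations for $k$-exchange systems. In *ESA*, 2011.
7. M. Feldman and J. Ward. Submodular maximization over a matroid $k$-intersection: multiplicative improvement over greedy. arXiv:2602.08473, 2026.
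8. M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Prog. Study*, 8:73–87, 1978.
9. M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
10. C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM J. Disc. Math.*, 2(1):68–72, 1989.
11. P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM J. Computing*, 11(1):184–190, 1982.
12. J. Lee, M. Sviridenko, and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.*, 35(4):795–806, 2010.
13. M. Neuwohner. The limits of local search for weighted $k$-set packing. In *IPCO*, 2022.
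14. N. Singer and T. Thiery. Submodular maximization over many matroids via ordered local search. arXiv:2607.00843, 2026.
15. M. Taziki and R. Zenklusen. Improved approximation for weighted $k$-set packing via a simple two-phase approach. arXiv:2611.20724, 2026.
16. T. Thiery and J. Ward. An improved approximation for maximum weighted $k$-set packing. In *SODA*, 2023.
17. C. Wang, D. Yu, and W. Yu. A $(3/2+\varepsilon)$-approximation for weighted 3-set packing. arXiv:2611.28541, 2026.
18. J. Ward. A $(k+3)/2$-approximation algorithm for monotone submodular $k$-set packing and general $k$-exchange systems. In *STACS*, 2012.
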